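# Wasserstein dimensionality reduction without optimal transport: rigidity and the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ probability measures on $\mathbb R^n$ that lie in a flat $d$-dimensional subset of Wasserstein space, each observed through $k$ samples. The known guarantees for recovering their Euclidean coordinates by Wassmap or LOT Wassmap decay no faster than $k^{-2/n}$. We show that this curse of dimensionality is usually avoidable. For every affine family of compatible deformations except the full family of shifts and scalings, a generic template, and enough generic parameters, finitely many moments recover the embedding at rate $k^{-1/2}$. The estimator knows neither the template nor the deformations, and it solves no transport problem. For any flat data set with parameters in general position, a dimension-free rate $k^{-1/2}$ is locally attainable if and only if a finite linear system has only trivial solutions. When the parameters lie on a quadric, the minimax rate is $k^{-2/n}$ up to logarithms.

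## 1. Introduction

Wassmap [8] embeds measures $\mu_1,\dots,\mu_N$ into $\mathbb R^d$ by applying multidimensional scaling (MDS) to the distances $W_2(\mu_i,\mu_j)$. Cloninger, Hamm, Khurana and Moosmüller [5] reduced the number of transport problems from $O(N^2)$ to $O(N)$ by using linearized optimal transport (LOT). They proved that their algorithm, LOT Wassmap, is accurate when the data are nearly isometric to points $y_i\in\mathbb R^d$ and arise from a template by nearly compatible maps.

The sampling error in these guarantees has an exponent of order $1/n$. This looks unavoidable, since a single Wasserstein distance cannot be estimated faster. In this paper we ask whether the low-dimensional structure of the *collection* removes that obstruction.

A classical identity suggests that it may. Let $\mu_t$ be a Wasserstein geodesic and $S(\mu)=\int|x|^2d\mu$. Then
$$W_2(\mu_0,\mu_1)^2=\frac{(1-t)S(\mu_0)+tS(\mu_1)-S(\mu_t)}{t(1-t)}.$$
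So a third measure makes the distance easy to estimate, provided that its position $t$ is known. In dimensionality reduction the positions are the unknowns, and the question is whether moments determine them as well.

We obtain three results.

1. **A characterization.** The rate $k^{-1/2}$ is attainable exactly when the moment equations are infinitesimally rigid.
2. **Generic rigidity.** With one exception, every affine family of compatible maps produces rigid data generically. The embedding is then computed from moments alone.
3. **Lower bounds in fixed dimension.** The curse persists for parameters on a quadric, such as a circle, and for dilations of a cube.

### 1.1. Previous work

For $n\ge5$ and bounded supports, the plug-in estimator of $W_2^2$ has error $O(k^{-2/n})$ [4]. This is minimax up to logarithms [13, 14], even for well-separated measures [10]. Faster rates are known when the individual measures are smooth [12] or have low-dimensional support [9]. We assume neither. The bounds for LOT Wassmap [5] and for LOT-based PCA [7] estimate each transport map separately, and they inherit its dimension-dependent rate. Matrix completion [15] reduces the number of distances to be computed, but each of them must still be estimated.

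The closest earlier ideas come from other subjects. Polynomial relations among moments identify unknown viewing angles in tomography [2]. Power sums eliminate unknown permutations in shuffled regression [16] and in unlabeled PCA [20]. The identifiability theorem of [20] concerns fully observed finite lists and uses as many powers as there are list entries. Here the measures are arbitrary and only sampled, and the number of powers depends on $d$ alone.

Our vocabulary and the role of quadrics are modeled on the rigidity theory of frameworks [6]. Compatible deformations appear in [3], and Lemma 2.2 is an instance of the Lang–Schroeder argument [11]. The lower bounds use random discrete measures as in [14] and moment matching as in [19].

### 1.2. Approximation guarantees

**Theorem 1.1** (Informal version of Theorems 3.2, 5.1 and 6.2). *Let $\mu_1,\dots,\mu_N$ lie in a subset of $W_2(\mathbb R^n)$ that is isometric to a convex subset of $\mathbb R^d$.*

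1. *For parameters in general position, the dimension-free local minimax error is of order $k^{-1/2}$ if the data are infinitesimally rigid. Otherwise it is at least $ck^{-1/3}$.*
2. *Suppose that $n\ge2$ and that the data come from an affine family of compatible maps, other than the full family of shifts and scalings. Then they are rigid for a generic template and generic parameters, once $N$ exceeds a number depending only on $d$.*
3. *If $n\ge5$, the measures have densities, and the parameters are interior points lying on a quadric, then the local minimax error is $k^{-2/n}$ up to logarithms.*

We add some comments.

- The gain is collective. Two points on a line lie on a quadric, so no single distance can be estimated at the parametric rate from its own two samples.
- The bound is stable. Data at distance $\varepsilon$ from a rigid flat data set are embedded with error $O(\varepsilon+k^{-1/2})$. The compatibility term in [5] is $\varepsilon^{p/(6p+16n)}$.
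- The constants depend on the data set and are not explicit. The general converse in (1) lets the ambient dimension grow like $\log k$, and we do not claim that its exponent $1/3$ is sharp.

### 1.3. Algorithm: Moment Wassmap

The algorithm computes empirical moments up to order $r$ in one pass through the samples. It then looks for points $z_i$ such that the moments of order $j$ are polynomials of degree $j$ in $z_i$, and such that $S(\mu_i)-|z_i|^2$ is affine in $z_i$. This last step is a nonconvex least squares problem whose size depends on neither $k$ nor $n$.

### 1.4. Organization of the paper

Section 2 defines flatness and rigidity. Section 3 presents the algorithm and the main theorem. Sections 4 and 5 prove the lower bounds, Section 6 proves generic rigidity, and Section 7 gives examples. Auxiliary proofs are in Appendices A and B.

## 2. Notation and Background

| Notation | Meaning |
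|---|---|
| $N$, $k$ | Number of measures, and samples per measure |
| $n$, $d$ | Ambient and embedding dimensions |
| $M_j(\mu)$ | Moment tensor $\int x^{\otimes j}d\mu$ |
| $S(\mu)$ | $\int\lvert x\rvert^2d\mu$ |
| $\lvert\cdot\rvert$ | Euclidean norm of a vector, tensor or array |

### 2.1. Configurations

For $Y=(y_1,\dots,y_N)$ and $Z$ in $(\mathbb R^d)^N$, let $\operatorname{dist}(Z,Y)=\min_g|Z-gY|$. The minimum is over the isometries $g$ of $\mathbb R^d$. Put
$$\mathcal P_j(Y)=\{(p(y_1),\dots,p(y_N)):\deg p\le j\}\subset\mathbb R^N .$$
We call $Y$ *$r$-regular* if $\dim\mathcal P_j(Y)=\min\{N,\binom{d+j}d\}$ for all $j\le r$, and *regular* if this holds for every $r$. Almost every $Y$ is regular. We say that $Y$ *lies on a quadric* if a nonzero polynomial of degree at most two vanishes on it.

A vector $u\in(\mathbb R^d)^N$ is *trivial* if $u_i=Ay_i+b$ with $A$ skew-symmetric. The trivial vectors form the tangent space $\mathcal T(Y)$ to the orbit of $Y$ under isometries. If $Y$ affinely spans $\mathbb R^d$, polarization shows that $u$ is trivial exactly when $\langle y_i-y_j,u_i-u_j\rangle=0$ for all $i,j$.

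### 2.2. Flat data sets

From now on the $y_i$ are distinct and affinely span $\mathbb R^d$. For an affine map $\xi$ on $\mathbb R^d$, write $\|\xi\|=\max_i|\xi(y_i)|$.

**Definition 2.1.** A tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_N)$ is *flat with embedding $Y$* if there is a bounded random affine map $\xi(y)=X+Vy$ from $\mathbb R^d$ to $\mathbb R^n$ such that
$$\xi(y_i)\sim\mu_i,\qquad \mathbb EV^\top V=I,\qquad W_2(\mu_i,\mu_j)=|y_i-y_j|.$$

Let $\Gamma$ be the support of the law of $\xi$. The last condition says that every coupling $(\xi(y_i),\xi(y_j))$ is optimal. A compactly supported coupling is optimal exactly when its support is cyclically monotone [18, Theorem 5.10]. So the condition is equivalent to
$$B(y,y'):=\sum_b\langle\xi_b(y),\,\xi_b(y')-\xi_{\omega(b)}(y')\rangle\ge0\tag{2.1}$$
for all $y,y'\in Y$, all finite families $\xi_b\in\Gamma$, and all permutations $\omega$. If (2.1) holds and $G=\mathbb EV^\top V$ is merely positive definite, the data are flat with embedding $G^{1/2}Y$.

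**Lemma 2.2.** *Compactly supported measures $\mu_i$ are flat with embedding $Y$ if and only if $y_i\mapsto\mu_i$ extends to an isometric map $y\mapsto\mu_y$ from $\operatorname{conv}Y$ into $W_2(\mathbb R^n)$.*

*Proof.* The function $B$ is affine in each argument, so (2.1) extends to $\operatorname{conv}Y$. This proves one direction.

Conversely, let $\bar y$ be the mean of the $y_i$. Glue optimal couplings $(X_0,X_i)$ of $\mu_{\bar y}$ and $\mu_i$ along $X_0$. Then
$$\sum_{i,j}\mathbb E|X_i-X_j|^2\le2N\sum_i\mathbb E|X_i-X_0|^2=2N\sum_i|y_i-\bar y|^2=\sum_{i,j}|y_i-y_j|^2 .$$
Each term on the left is at least $|y_i-y_j|^2$, so equality holds term by term. Hence $y_i\mapsto X_i$ extends to an affine isometry $\xi$ into $L^2$. It is bounded because the $X_i$ are. ∎

In particular, data are flat whenever their Wasserstein distances and their population LOT distances both equal $|y_i-y_j|$. This is the exact case of the model in [5].

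### 2.3. Moment equations and rigidity

For flat data, put $P_j(y)=\mathbb E\,\xi(y)^{\otimes j}$ and $S(y)=\mathbb E|\xi(y)|^2$. Then $\deg P_j\le j$, and $S(y)-|y|^2$ is affine. Consequently $Z=Y$ solves
$$\big(M_j(\mu_i)\big)_i\in\mathcal P_j(Z)\quad(1\le j\le r),\qquad\big(S(\mu_i)-|z_i|^2\big)_i\in\mathcal P_1(Z).\tag{2.2}$$
Membership of a tensor-valued vector is understood entry by entry.

**Definition 2.3.** A *flex of order $r$* is a solution $u\in(\mathbb R^d)^N$ of the linear system
$$\big(DP_j(y_i)u_i\big)_i\in\mathcal P_j(Y)\quad(1\le j\le r),\qquad\big(DS(y_i)u_i\big)_i\in\mathcal P_1(Y).\tag{2.3}$$
The data are *infinitesimally rigid of order $r$* if every such flex is trivial. They are *globally rigid of order $r$* if every solution of (2.2) has $\operatorname{dist}(Z,Y)=0$.

Trivial vectors always solve (2.3). Since $\mathcal P_j(Y)=\mathbb R^N$ for $j\ge N-1$, only finitely many orders impose conditions.

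### 2.4. Local minimax risk

Let the $\mu_i$ be supported in the closed ball $B(0,R_0)$, and fix $R\ge5(R_0+1)$. For $m\ge n$ we regard $\mathbb R^n$ as a subspace of $\mathbb R^m$. Let $\mathcal U_m(\rho)$ consist of all flat data sets $\boldsymbol\nu$ in $B(0,R)\subset\mathbb R^m$ with a $d$-dimensional embedding $Y(\boldsymbol\nu)$ and with $\max_iW_2(\nu_i,\mu_i)\le\rho$. Define
$$\mathcal R_{k,m}(\rho)=\inf_{\widehat Z}\ \sup_{\boldsymbol\nu\in\mathcal U_m(\rho)}\mathbb E\operatorname{dist}\big(\widehat Z,Y(\boldsymbol\nu)\big).$$
The estimator sees $k$ samples from each $\nu_i$, and all $Nk$ samples are independent. The class is nonparametric, and its members need not have densities.

## 3. Moment Wassmap algorithm and Main Theorem

### 3.1. The embedding algorithm

> **Algorithm 1 (Moment Wassmap).**
>
> **Input:** empirical measures $\widehat\mu_1,\dots,\widehat\mu_N$; dimension $d$; order $r$; bound $\Lambda$.
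>
> 1. Compute $S(\widehat\mu_i)$ and $M_j(\widehat\mu_i)$ for $j\le r$.
> 2. Minimize
> $$\sum_{i=1}^N\Big(\sum_{j=1}^r|M_j(\widehat\mu_i)-Q_j(z_i)|^2+\big(S(\widehat\mu_i)-|z_i|^2-\ell(z_i)\big)^2\Big)$$
> over $Z$, tensor-valued polynomials $Q_j$ of degree at most $j$, and affine functions $\ell$. Require $Z$ and each coefficient array to have norm at most $\Lambda$.
>
> **Output:** a minimizing configuration $\widehat Z$.

Step 1 costs $O(Nkn^r)$ operations. In Step 2, projecting the coefficients of $Q_j$ onto the span of the $N$ tensors $M_j(\widehat\mu_i)$ increases neither the objective nor the norms. So the size of Step 2 depends only on $N$, $d$ and $r$.

### 3.2. Perturbation bounds

**Theorem 3.1.** *Let $\boldsymbol\mu$ be flat with $r$-regular embedding $Y$, and both infinitesimally and globally rigid of order $r$. For every sufficiently large $\Lambda$ there are $\rho,C>0$ with the following property.*

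*Let $m\ge n$ and $\boldsymbol\nu\in\mathcal U_m(\rho)$. Let $\widetilde\nu_i$ be any probability measures on $B(0,R)\subset\mathbb R^m$ with $W_2(\widetilde\nu_i,\nu_i)\le\varepsilon$. Then Algorithm 1, applied to $k$ samples from each $\widetilde\nu_i$, satisfies*
$$\mathbb E\operatorname{dist}\big(\widehat Z,Y(\boldsymbol\nu)\big)\le C\big(\varepsilon+k^{-1/2}\big).$$

*Global rigidity can be dropped if a rough pilot is available. There is $\rho_0>0$ such that, whenever $\operatorname{dist}(Y_0,Y)\le\rho_0$, the same bound holds with Step 2 restricted to $\operatorname{dist}(Z,Y_0)\le2\rho_0$.*

*Proof.* Let $\mathbf M(\boldsymbol\nu)$ be the array of all moments used in Step 1. On $B(0,R)$, the map $x\mapsto x^{\otimes j}$ is bounded by $R^j$ and is $jR^{j-1}$-Lipschitz. So the empirical measures $\widehat{\boldsymbol\nu}$ satisfy
$$\mathbb E|\mathbf M(\widehat{\boldsymbol\nu})-\mathbf M(\boldsymbol\nu)|\le C(\varepsilon+k^{-1/2}),\qquad|\mathbf M(\boldsymbol\nu)-\mathbf M(\boldsymbol\mu)|\le C\rho,\tag{3.1}$$
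with $C$ independent of $m$.

Let $\mathcal L(Z;\boldsymbol\nu)$ be the square root of the objective after minimizing over $Q_j$ and $\ell$. It is continuous in $Z$ and $1$-Lipschitz in $\mathbf M(\boldsymbol\nu)$.

The pairwise distances of $Y'=Y(\boldsymbol\nu)$ are within $2\rho$ of those of $Y$. After an isometry, therefore, $Y'\to Y$ uniformly as $\rho\to0$. The affine map representing $\boldsymbol\nu$ is bounded by $R$ on $Y'$, so its coefficients are uniformly bounded. Hence $\mathcal L(Y';\boldsymbol\nu)=0$ for large $\Lambda$. We claim that every admissible $Z$ satisfies
$$\mathcal L(Z;\boldsymbol\nu)\ge c\operatorname{dist}(Z,Y').\tag{3.2}$$

*Configurations near $Y$.* Let $\Pi_j(Z)$ be the orthogonal projection onto $\mathcal P_j(Z)^\perp$, and put
$$\Phi(Z;\boldsymbol\nu)=\Big(\big(\Pi_j(Z)(M_j(\nu_i))_i\big)_{j\le r},\ \Pi_1(Z)(S(\nu_i)-|z_i|^2)_i\Big).$$
Then $|\Phi|\le\mathcal L$, and $|\Phi|$ is invariant under isometries of $Z$. By $r$-regularity, $\Phi$ is smooth near $Y$.

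The components of $\Phi(Z;\boldsymbol\mu)$ equal $\Pi_j(Z)(P_j(y_i)-P_j(z_i))_i$ and $\Pi_1(Z)(S(y_i)-S(z_i))_i$. So the kernel of $D\Phi(Y;\boldsymbol\mu)$ is the space of flexes, which is $\mathcal T(Y)$. The projections act only on the index $i$. Hence $\Phi(\cdot;\boldsymbol\nu)-\Phi(\cdot;\boldsymbol\mu)$ has $C^2$ norm $O(\rho)$ near $Y$, uniformly in $m$. Since $\mathcal T(Y')$ depends continuously on $Y'$, for small $\rho$ we get
$$|D\Phi(Y';\boldsymbol\nu)u|\ge2c|u|\qquad\text{for }u\perp\mathcal T(Y').$$
Align $Z$ optimally with $Y'$, so that $Z-Y'\perp\mathcal T(Y')$. Taylor's formula gives (3.2) whenever $\operatorname{dist}(Z,Y)\le3\rho_0$, for a small fixed $\rho_0$. This covers the version with a pilot.

*The remaining configurations.* The function $\mathcal L(\cdot;\boldsymbol\mu)$ does not depend on $m$. By global rigidity, it has a positive lower bound on the compact set $\{|Z|\le\Lambda,\ \operatorname{dist}(Z,Y)\ge3\rho_0\}$. By (3.1), the same holds for $\mathcal L(\cdot;\boldsymbol\nu)$ when $\rho$ is small. This proves (3.2).

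Finally, minimality of $\widehat Z$ gives $\mathcal L(\widehat Z;\boldsymbol\nu)\le2|\mathbf M(\widehat{\boldsymbol\nu})-\mathbf M(\boldsymbol\nu)|$. Combine this with (3.1) and (3.2). ∎

### 3.3. Main Theorem

**Theorem 3.2.** *Let $\boldsymbol\mu$ be any flat data set with a regular embedding.*

1. *If $\boldsymbol\mu$ is infinitesimally rigid of some order, then $\sup_m\mathcal R_{k,m}(\rho)\asymp k^{-1/2}$ for every sufficiently small $\rho>0$.*
2. *Otherwise, for every $\rho>0$ there are $c,C>0$ such that $\mathcal R_{k,m}(\rho)\ge ck^{-1/3}$ for all large $k$ and all $m\ge C\log k$.*

*Proof.* The upper bound in (1) is Theorem 3.1 with $Y_0=Y$.

For the lower bound, consider $\nu_i=(1-p)\mu_i+p\delta_{Re_{n+1}}$. Inserting the new atom into a cycle changes (2.1) by at least $R^2-R_0^2>0$. So these data are flat, with embedding $\sqrt{1-p}\,Y$. Fix a small $p>0$ and apply Lemma A.1 to the values $p$ and $p+ck^{-1/2}$.

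Part (2) is Theorem 4.1. ∎

Theorems 3.1 and 6.2 together give a guarantee in the generative model of [5]. It needs no pilot.

**Corollary 3.3.** *Let $\mathcal H=\{h_y\}$ satisfy Assumption 6.1 and not be exceptional. Let $\mu$ be a generic template, let $N>N_d$, and let $Y$ lie outside a null set. Suppose that we sample measures $(h_i)_\sharp\mu$ supported in $B(0,R)$, where $\|h_i-h_{y_i}\|_{L^2(\mu)}\le\varepsilon$. Then Algorithm 1, with $r=2d+1$ and $\Lambda$ large, recovers the Wassmap embedding of the measures $(h_{y_i})_\sharp\mu$ with expected error at most $C(\varepsilon+k^{-1/2})$.*

## 4. Lower bounds for flexible data

A flex only says that certain moments fail to detect a motion of the embedding. We now show that no statistic detects it at the parametric rate.

**Theorem 4.1.** *If flat data have a nontrivial vector $u$ that is a flex of every order, then conclusion (2) of Theorem 3.2 holds. The embedding need not be regular.*

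We work in the space of affine maps $\xi=(\xi',t):\mathbb R^d\to\mathbb R^n\times\mathbb R$. Let $\pi_y$ denote pushforward under $\xi\mapsto\xi(y)$, and identify densities with measures. Put $R_1=R_0+1$ and $\Delta(\xi)=\min_{\eta\in\Gamma}\|\xi'-\eta\|$, and define
$$O=\Big\{\xi:\ \|\xi'\|<R_1,\quad 2\sqrt{R_1\Delta(\xi)}<t(y_i)<4R_1\ \text{ for all }i\Big\}.$$
This set is bounded and open. It is also connected: one can move $t$ linearly to the constant $3R_1$, and then move $\xi'$ freely.

The next lemma turns any finite subset of $O$ into exactly flat data, by giving each element its own direction in the extra coordinates.

**Lemma 4.2.** *For every compact $K\subset O$ there is $\kappa>0$ with the following property. Let $\xi_1,\dots,\xi_J\in K$, let $|Z-Y|\le\kappa$, and let $e_1,\dots,e_J$ be unit vectors with $|\langle e_b,e_c\rangle|\le\kappa$ for $b\ne c$. Then the affine maps $z\mapsto(\xi'_b(z),t_b(z)e_b)$ satisfy (2.1) on $Z$.*

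*Proof.* Only indices moved by $\omega$ contribute. Replace each $\xi'_b$ by a nearest point of $\Gamma$, where (2.1) holds on $Y$. This changes the inner product of the $b$th and $c$th elements by at most $R_1(\Delta(\xi_b)+\Delta(\xi_c))$. Therefore
$$B(z_i,z_j)\ge\sum_{b:\,\omega(b)\ne b}\big(t_b(y_i)t_b(y_j)-4R_1\Delta(\xi_b)-C\kappa\big).$$
On $K$, the function $t(y_i)t(y_j)-4R_1\Delta(\xi)$ has a positive minimum. ∎

*Proof of Theorem 4.1.*

**Step 1: Smoothing.** Fix a small $\epsilon>0$, depending on $\rho$. Let $\zeta=(\zeta',\tau)\in\mathbb R^{n+1}$ be independent of $(X,V)$ and have a smooth density, with $\mathbb E\zeta'=0$, $|\zeta'|\le\epsilon^2/(8R_1)$ and $\tau\in[\epsilon,2\epsilon]$. Let $\gamma$ be the law of the affine map $y\mapsto(X+Vy,0)+\zeta$.

Then $\gamma$ has compact support in $O$, and $\pi_y\gamma$ has a density that is smooth jointly in $y$ and $x$. Put
$$g_i=\frac d{d\delta}\Big|_{\delta=0}\pi_{y_i+\delta u_i}\gamma .$$
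The moments of $\pi_y\gamma$ of order $j$ are fixed linear combinations of $1$ and the entries of $P_1,\dots,P_j$. Also, $S(\pi_y\gamma)=S(y)+\mathbb E|\zeta|^2$. By (2.3), there are polynomials $Q_\alpha$ with
$$\int x^\alpha g_i\,dx=Q_\alpha(y_i),\qquad\deg Q_\alpha\le|\alpha|,\qquad Q_0=0 .$$
By the last condition in (2.3), we may choose them so that the polynomials attached to $x_1^2,\dots,x_{n+1}^2$ have an affine sum.

Lemma A.3 now gives $s\in C_c^\infty(O)$ such that
$$\pi_{y_i}s=g_i,\qquad\int s=0,\qquad\int|\xi(y)-\xi(y')|^2s(\xi)\,d\xi=0\quad\text{for all }y,y'.\tag{4.1}$$
The last identity holds because $\int|\xi(y)|^2s$ has no quadratic part in $y$.

**Step 2: Two models with close marginals.** Choose $0\le b\in C_c^\infty(O)$ such that $\chi=b^2$ satisfies $\chi\ge1+|s|$ near $\operatorname{supp}s\cup\operatorname{supp}\gamma$. For small $\delta>0$, put $c_\delta=1+\delta\int\chi$ and
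$$\gamma^0=\frac{\gamma+\delta\chi}{c_\delta},\quad Y^0=Y,\qquad\gamma^1=\frac{\gamma+\delta\chi-\delta s}{c_\delta},\quad Y^1=Y+\delta u .$$
Both are probability measures on $K=\operatorname{supp}b$.

Fix $i$, and write $\pi=\pi_{y_i}$ and $\pi^\delta=\pi_{y_i+\delta u_i}$. Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We compare both marginals with $f=\pi\gamma+\delta\pi^\delta\chi$.

The map $\pi^\delta$ is $\pi$ composed with the volume-preserving shear $T\xi=\xi(\cdot+\delta u_i)$. Neither pushing forward nor adding a common measure increases $H$. Hence
$$H^2(c_\delta\pi\gamma^0,f)\le\delta\|b-b\circ T^{-1}\|_{L^2}^2\le C\delta^3 .$$

By (4.1), the difference $c_\delta\pi^\delta\gamma^1-f=\pi^\delta\gamma-\pi\gamma-\delta\pi^\delta s$ is uniformly $O(\delta^2)$. It is supported in a bounded set on which $\pi^\delta\chi\ge c$, so that $f\ge c\delta$ there. Hence $H^2(c_\delta\pi^\delta\gamma^1,f)\le C\delta^4/\delta$. Altogether,
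$$H^2\big(\pi_{y_i^0}\gamma^0,\ \pi_{y_i^1}\gamma^1\big)\le C\delta^3.\tag{4.2}$$

**Step 3: Making the models flat.** Let $\delta=ck^{-1/3}$ and $J=k^3$. Under prior $\iota\in\{0,1\}$, draw $\xi_1,\dots,\xi_J$ independently from $\gamma^\iota$, and draw $e_1,\dots,e_J$ independently and uniformly from the unit sphere of $\mathbb R^{m-n}$. Let $\nu_i$ be uniform on the points $(\xi_b'(y_i^\iota),t_b(y_i^\iota)e_b)$.

If $m\ge C\log k$, concentration on the sphere gives $|\langle e_b,e_c\rangle|\le\kappa$ for all $b\ne c$, with probability tending to one. The law of large numbers gives $W_2(\nu_i,\mu_i)\le3\epsilon+o_P(1)$. So by Lemma 4.2, $\boldsymbol\nu\in\mathcal U_m(\rho)$ with probability tending to one. On this event,
$$W_2(\nu_i,\nu_j)^2=\frac1J\sum_b|\xi_b(y_i^\iota)-\xi_b(y_j^\iota)|^2=(y_i^\iota-y_j^\iota)^\top G_\delta\,(y_i^\iota-y_j^\iota)+O_P(J^{-1/2}).$$
By (4.1), the matrix $G_\delta=I+O(\delta)$ is the same under both priors. The two main terms therefore differ by $2\delta\langle y_i-y_j,u_i-u_j\rangle+O(\delta^2)$. Since $u$ is nontrivial, this has order $\delta$ for some pair $i,j$.

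With probability at least $1-(Nk)^2/J$, no index $b$ is sampled twice. Given this event, the observations are independent. They are obtained from $\pi_{y_i^\iota}\gamma^\iota$ by the randomization $(x,t)\mapsto(x,te)$, which does not depend on $\iota$. By (4.2), the two laws of the observations are within $C(Nk\delta^3)^{1/2}+o(1)\le\frac12$ in total variation when $c$ is small. Lemma A.1 completes the proof. ∎

## 5. Lower bounds in fixed dimension

### 5.1. Parameters on a quadric

**Theorem 5.1.** *Let $n\ge5$. Let $y\mapsto\mu_y$ be an isometric map from an open convex set $\Theta\subset\mathbb R^d$ to compactly supported measures in $W_2(\mathbb R^n)$. Put $\mu_i=\mu_{y_i}$, and assume that $\operatorname{supp}\mu_1$ has positive Lebesgue measure. If $Y$ lies on a quadric, then for every sufficiently small $\rho>0$ and all large $k$,*
$$c\,k^{-2/n}(\log k)^{-2}\le\mathcal R_{k,n}(\rho)\le C\,k^{-2/n}.$$

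*Proof.* The plug-in squared distances have expected error $O(k^{-2/n})$ [4, Theorem 2]. MDS is Lipschitz in the squared distances near a spanning configuration ([1]; see [5, Section 3]), and its output is bounded. This gives the upper bound.

**Step 1: Room to perturb.** Translate so that $y_1=0$. Choose a polytope in $\Theta$ that contains $Y$ in its interior, and apply Lemma 2.2 to its vertices together with $Y$. Then (2.1) holds on the whole polytope.

Write $y_i=(1-a)y_i^++a\cdot0$, with $y_i^+$ in the polytope and $a>0$ fixed. Expanding $B$ gives
$$B(y_i,y_j)\ge a^2B(0,0)=\frac{a^2}2\sum_b|\xi_b(0)-\xi_{\omega(b)}(0)|^2 .$$
Next apply (2.1) to a transposition at $(y,-y)$, for small $y$. This shows that $\|\xi-\eta\|\le C|\xi(0)-\eta(0)|$ for $\xi,\eta\in\Gamma$. Thus
$$B(y_i,y_j)\ge c\sum_b\|\xi_b-\xi_{\omega(b)}\|^2.\tag{5.1}$$

Suppose that each $\xi_b$ is moved by at most $\epsilon h$. After reindexing one of the two linear terms, the change in $B(y_i,y_j)$ is at most
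$$2\sum_{\omega(b)\ne b}\big(\epsilon h\|\xi_b-\xi_{\omega(b)}\|+\epsilon^2h^2\big).$$
So for a small fixed $\epsilon$, every $h$-separated subset of $\Gamma$ still satisfies (2.1) after such a perturbation.

**Step 2: Displacements that one sample cannot distinguish.** Let $q\ne0$ be a quadratic form on $\mathbb R^{d+1}$ with $q(1,y_i)=0$ for all $i$. Then $q(0,y_i-y_j)\ne0$ for some pair $i,j$, which we fix. Otherwise polarization would give $q=0$.

Identify $\zeta\in\mathbb R^{d+1}$ with the affine function $\zeta(y)=\langle\zeta,(1,y)\rangle$. Take a smooth probability density $\varphi$ supported in $\{\|\zeta\|\le1\}$, and write $q(\partial)\varphi=c(\beta_0-\beta_1)$ with probability measures $\beta_0,\beta_1$ on that set. Integration by parts gives
$$\int f(\langle\zeta,w\rangle)\,q(\partial)\varphi=q(w)\int f''(\langle\zeta,w\rangle)\,\varphi .$$
So each $\zeta(y_l)$ has the same law under $\beta_0$ and $\beta_1$, whereas $\mathbb E(\zeta(y_i)-\zeta(y_j))^2$ differs.

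**Step 3: The priors.** Fix a finitely supported probability measure on $\Gamma$ that is close to the law of $\xi$, and give it weight $1-\epsilon$. Since $\operatorname{supp}\mu_1$ has positive volume, we can add points $\xi_b,\eta_b\in\Gamma$, for $1\le b\le k$, so that all points are $h$-separated with $h\asymp k^{-1/n}$.

Give $\xi_b$ the mass $\epsilon U_b/k$, and displace it by $\epsilon h\,\zeta_b(\cdot)e_1$. Give $\eta_b$ the mass $\epsilon(1-U_b)/k$. For small $\epsilon$, Step 1 shows that the resulting data lie in $\mathcal U_n(\rho)$, for any $U_b\in[0,1]$ and $\|\zeta_b\|\le1$.

Let $L=\lceil\log k\rceil$, and take $\alpha_0,\alpha_1$ from Lemma A.2. The two priors draw the pairs $(U_b,\zeta_b)$ independently from
$$\tfrac12(\alpha_0\otimes\beta_0+\alpha_1\otimes\beta_1)\qquad\text{and}\qquad\tfrac12(\alpha_0\otimes\beta_1+\alpha_1\otimes\beta_0).$$
The difference of these two laws is $\frac12(\alpha_0-\alpha_1)\otimes(\beta_0-\beta_1)$.

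Up to a constant, $W_2(\nu_i,\nu_j)^2$ is a sum of $k$ independent terms of size $O(1/k)$. Only the terms $U_b(\zeta_b(y_i)-\zeta_b(y_j))^2$ have different means under the two priors. So the means of $W_2(\nu_i,\nu_j)^2$ differ by at least $ch^2/L^2$. Its standard deviation is $O(k^{-1/2})=o(h^2/L^2)$.

**Step 4: Indistinguishability.** Reveal which atom produced each observation. Each pair $\{\xi_b,\eta_b\}$ has mass $\epsilon/k$, so the allocation of observations to pairs does not depend on the prior.

Suppose that a pair receives $l\le L$ observations. Consider the outcomes in which $a$ specified ones among them come from $\xi_b$. The difference between their probabilities under the two priors is a product of two factors:

- $\frac12\int U^a(1-U)^{l-a}\,d(\alpha_0-\alpha_1)$, which vanishes if $a\ge2$;
- the integral against $\beta_0-\beta_1$ of a function of the $a$ observed positions, which vanishes if $a\le1$.

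So the total variation distance is at most the probability that some pair receives more than $L$ observations. This is at most $k(N\epsilon)^{L+1}/(L+1)!$, which tends to zero. Apply Lemma A.1. ∎

### 5.2. Dilations

The curse can also come from the family itself, for any choice of parameters.

**Theorem 5.2.** *Let $n\ge9$ and $N\ge2$, and let $\mu_i$ be uniform on $[-a_i,a_i]^n$, with distinct $a_i>0$. For every $\rho>0$ we have $\mathcal R_{k,n}(\rho)\ge ck^{-8/n}$ for all large $k$.*

*Proof.* Let the coordinate pairs of $(X,X')\in\mathbb R^{2n}$ be independent copies of the first two coordinates of a uniform point on $S^2$. By Archimedes' theorem and rotation invariance, $a_i'X+hX'\sim\mu_i$, where $a_i'=(a_i^2-h^2)^{1/2}$.

Take $J=2(Nk)^2$ independent copies $(X_b,X'_b)$. Let $\nu_i$ be uniform on the points $a_i'X_b+hX_b'$, with $h=cJ^{-2/n}$. Unless an index is sampled twice, the observations have the same law as samples from $\boldsymbol\mu$. So the total variation distance is at most $\frac12$.

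For any fixed $C$ and small $c$, the $X_b$ are $Ch$-separated with probability at least $0.99$. The maps $a\mapsto aX_b$ satisfy (5.1), so the perturbation argument following it shows that $\boldsymbol\nu$ is then flat. Hence
$$W_2(\nu_1,\nu_2)=|a_1'-a_2'|\,(\mathbb E|X|^2)^{1/2}+O_P(1/k).$$
Finally, $|a_1'-a_2'|-|a_1-a_2|\asymp h^2\asymp k^{-8/n}\gg1/k$. Apply Lemma A.1, with the point mass at $\boldsymbol\mu$ as the other prior. ∎

## 6. Conditions on $\mathcal H$ and $\mu$

**Assumption 6.1.** Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be bounded, open and connected.

1. The map $V:\Omega\to\mathbb R^{n\times d}$ is bounded and continuous, and its columns are linearly independent functions.
2. The family is $\mathcal H=\{h_y:y\in\Theta\}$, where $h_y(x)=x+V(x)y$ and $\Theta\subset\mathbb R^d$ is open.
3. The maps are pairwise compatible: $\{(h_y(x),h_{y'}(x)):x\in\Omega\}$ is cyclically monotone for all $y,y'\in\Theta$.

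Examples include affine families of coordinatewise increasing maps, of increasing radial maps, and of commuting positive definite matrices, with or without shifts. We call $\mathcal H$ *exceptional* if the columns of $V$ span exactly the space $\{x\mapsto cx+b:c\in\mathbb R,\ b\in\mathbb R^n\}$.

A *template* is a probability measure $\mu$ on $\Omega$ with full support. The measures $(h_{y_i})_\sharp\mu$ are flat with embedding $G^{1/2}Y$, where $G=\int V^\top V\,d\mu$.

Fix $r=2d+1$. Let $\mathcal F$ be the finite-dimensional space of functions on $\Omega$ that are polynomials of degree at most $r$ in the entries of $(x,V(x))$. A property holds for *generic* $\mu$ if it holds whenever the functional $f\mapsto\int f\,d\mu$ avoids the zero set of some fixed nonzero homogeneous polynomial on $\mathcal F^*$.

Densities bounded above and away from zero fill an open cone in $\mathcal F^*$, so generic templates of that kind exist. On a segment from any template to a generic one, all but finitely many points are generic. In particular, the generic templates form a weakly open and dense set.

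**Theorem 6.2.** *Let $\mathcal H$ satisfy Assumption 6.1 and not be exceptional. Let $\mu$ be generic, and let*
$$N>N_d:=\sum_{j=1}^{2d+1}\binom{d+j}d^2 .$$
*Then for almost every $Y\in\Theta^N$, the data $(h_{y_i})_\sharp\mu$ have a regular embedding and are infinitesimally and globally rigid of order $2d+1$.*

The proof continues the moments to complex parameters. For $\theta=(\theta_0,y)\in\mathbb C^{d+1}$, put $X_\theta(x)=\theta_0x+V(x)y$ and
$$F(\theta)=\Big(\theta_0,\ \big(\textstyle\int X_\theta^\alpha\,d\mu\big)_{1\le|\alpha|\le r}\Big),\qquad F(1,y)=(1,P(y)).$$
The component indexed by $\alpha$ is homogeneous of degree $|\alpha|$. The following lemma is proved in Appendix B.

**Lemma 6.3.** *If $\mathcal H$ is not exceptional and $\mu$ is generic, then:*

1. *$F$ is proper;*
2. *$DF$ is injective outside an algebraic cone of codimension at least two;*
3. *$P^{-1}(P(y))=\{y\}$ on a nonempty Zariski open subset of $\mathbb C^d$, so $P$ is birational onto its image.*

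*Proof of Theorem 6.2.* For each order $j$, keep only a basis of the span of the components of $P$ of that order. At most $\binom{d+j}d$ components remain, and Lemma 6.3 is unaffected.

Let $\mathcal Q$ be the space of real polynomial maps $Q$ with the same index set as $P$, whose components of order $j$ have degree at most $j$. Then $\dim\mathcal Q\le N_d$. Let $Q^h$ be the polynomial map with components $\theta_0^jQ_\alpha(y/\theta_0)$, where $j=|\alpha|$.

**Step 1: From finitely many points to identities.** For $Q\in\mathcal Q$, consider the semialgebraic sets
$$E_1(Q)=\{y\in\mathbb R^d:Q(y)\in DP(y)\mathbb R^d\},\qquad E_2(Q)=\{y\in\mathbb R^d:P(y)\in Q(\mathbb R^d)\}.$$
For $l=1,2$, the pairs $(Q,Y)$ with $\dim E_l(Q)<d$ and $Y\in E_l(Q)^N$ form a semialgebraic set. Its dimension is at most $N_d+N(d-1)<Nd$. So almost every $Y$ has the following property: any $E_l(Q)$ that contains all the $y_i$ is Zariski dense in $\mathbb C^d$.

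After removing another null set, $Y$ is regular and lies on no quadric, each $DP(y_i)$ is injective, and $P^{-1}(P(y_i))=\{y_i\}$.

**Step 2: Infinitesimal rigidity.** A flex $u$ gives $Q\in\mathcal Q$ with $DP(y_i)u_i=Q(y_i)$. By Step 1, all minors of size $d+1$ of the matrix $(DP\mid Q)$ vanish identically. So there is a rational vector field $v$ with $DP\,v=Q$.

The rational field $U(\theta)=(0,\theta_0v(y/\theta_0))$ is homogeneous of degree one and satisfies $DF\,U=(0,Q^h)$. By Cramer's rule and Lemma 6.3(2), it is regular outside a set of codimension two. Hence it is a polynomial, and therefore linear. Thus $u_i=v(y_i)=Ay_i+b$.

Since $S(y)-y^\top Gy$ is affine, the last condition in (2.3) says that $y^\top GAy$ agrees on $Y$ with an affine function. As $Y$ lies on no quadric, $GA$ is skew-symmetric. So the flex is trivial in the coordinates $G^{1/2}y$.

**Step 3: Global rigidity.** A solution $Z$ of (2.2) gives $Q\in\mathcal Q$ with $P(y_i)=Q(z_i)$. By Step 1, the Zariski closure of $Q(\mathbb C^d)$ contains that of $P(\mathbb C^d)$. The former is irreducible of dimension at most $d$, and the latter has dimension $d$, so they coincide. By Lemma 6.3(3), there is a dominant rational map $g$ with $P\circ g=Q$.

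Its homogenization $\widetilde g(\theta)=\theta_0\,(1,g(y/\theta_0))$ satisfies $F\circ\widetilde g=(\theta_0,Q^h)$. Since $F$ is proper, $\widetilde g$ is bounded on bounded subsets of its domain. A rational map with this property is a polynomial, so $\widetilde g$ is linear. Hence $g$ is affine and invertible.

Now $P(y_i)=P(g(z_i))$ gives $y_i=g(z_i)$. So $z_i=Ay_i+b$, and $A,b$ are real because $Y$ spans. By the last condition in (2.2), $y^\top(G-A^\top A)y$ agrees on $Y$ with an affine function. Therefore $A^\top A=G$, and $Z$ is congruent to $G^{1/2}Y$. ∎

## 7. Examples

### 7.1. Quadrics

Suppose that $y^\top Ay$ agrees on $Y$ with an affine function, where $A\ne0$ is symmetric. Then $u_i=Ay_i$ is a nontrivial flex of every order. Thus parameters on a quadric are never infinitesimally rigid. The circle of translations in the first experiment of [5] is a design of this type.

### 7.2. Families whose means move

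Suppose that $\mathbb EV$ has rank $d$, as it does for translations. The equations of order one then force flexes, and solutions of (2.2), to be affine in $y_i$. If $Y$ lies on no quadric, the final paragraphs of Steps 2 and 3 above give both kinds of rigidity with $r=1$. Every spanning configuration is $1$-regular, so Theorem 3.1 applies.

In the setting of Theorem 5.1, this gives an exact threshold for generic parameters:

| Number of measures | Local minimax error |
|---|---|
| $N<\binom{d+2}2$ | $k^{-2/n}$, up to logarithms |
| $N\ge\binom{d+2}2$ | $O(k^{-1/2})$ |

### 7.3. The exceptional family

Let $\xi(a,b)=aX+b$, where $X$ is centered, $\mathbb E|X|^2=1$ and $a>0$. For every polynomial $f$, the polynomial $\partial_a\mathbb Ef(aX+b)$ vanishes at $a=0$, so it is divisible by $a$. Moreover, $a^{-1}\partial_aS=2$. Hence $u_i=(1/a_i,0)$ is a flex of every order.

It is nontrivial, because $\langle y_i-y_j,u_i-u_j\rangle=-(a_i-a_j)^2/(a_ia_j)$. The full family of shifts and scalings is therefore flexible for *every* template. So the exception in Theorem 6.2 is necessary.

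## Appendix A. Helper Lemmas

The first lemma is the method of two fuzzy hypotheses [17, Section 2.7].

**Lemma A.1.** *Consider two priors whose laws of the observations are within $\frac12$ in total variation. Let $I_0,I_1$ be intervals at distance $D$, and fix $i,j$. Suppose that, under prior $\iota$, with probability at least $\frac78$ we have $\boldsymbol\nu\in\mathcal U_m(\rho)$ and $W_2(\nu_i,\nu_j)\in I_\iota$. Then $\mathcal R_{k,m}(\rho)\ge D/32$.*

*Proof.* Choose the interval nearer to $|\widehat z_i-\widehat z_j|$. This test errs with probability at least $\frac14$ under one of the priors. So for some member of the class, the estimated distance is off by at least $D/2$ with probability at least $\frac18$. That error is at most $2\operatorname{dist}(\widehat Z,Y(\boldsymbol\nu))$. ∎

**Lemma A.2.** *For $L\ge2$ there are probability measures $\alpha_0,\alpha_1$ on $[0,1]$ whose moments of orders $2,\dots,L$ agree and whose means differ by at least $L^{-2}$.*

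*Proof.* Markov's inequality states that $\|p'\|_\infty\le2L^2\|p\|_\infty$ on $[0,1]$ when $\deg p\le L$. Evaluating $p'$ at $0$ shows that $x$ has uniform distance at least $1/(2L^2)$ from $\operatorname{span}\{1,x^2,\dots,x^L\}$. By Hahn–Banach, some signed measure of norm one annihilates this span and has first moment at least $1/(2L^2)$. Double its positive and negative parts. ∎

The next lemma is a version, for finitely many projections, of the Helgason–Ludwig moment conditions for the Radon transform.

**Lemma A.3.** *Let $O$ be a connected open set of affine maps $\mathbb R^d\to\mathbb R^p$. Let $y_1,\dots,y_N$ be distinct, with $N\ge2$, and put $O_i=\{\xi(y_i):\xi\in O\}$. Suppose that $g_i\in C_c^\infty(O_i)$ satisfy $\int x^\alpha g_i=Q_\alpha(y_i)$ for $|\alpha|\le N$, where $\deg Q_\alpha\le|\alpha|$. Then there is $s\in C_c^\infty(O)$ with $\pi_{y_i}s=g_i$ for all $i$, and*
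$$\int\xi(y)^\alpha s(\xi)\,d\xi=Q_\alpha(y)\qquad\text{for all }y\text{ and }|\alpha|\le N.\tag{A.1}$$

*Proof.* Expand $\xi(y)^\alpha=\sum_{|\beta|\le|\alpha|}c_{\alpha\beta}(\xi)y^\beta$. The polynomials $c_{\alpha\beta}$ are nonzero and share no monomials, so they are linearly independent on $O$. Hence some $s_0\in C_c^\infty(O)$ satisfies (A.1). The moments of $g_i-\pi_{y_i}s_0$ then vanish up to order $N$.

Fix $\varphi\in C_c^\infty(O_i)$ with integral one. Since $O_i$ is connected, every $g\in C_c^\infty(O_i)$ equals $(\int g)\varphi$ plus the divergence of a smooth field compactly supported in $O_i$. Iterating this gives
$$g_i-\pi_{y_i}s_0=\sum_{|\beta|\le N}a_\beta\,\partial^\beta\varphi+\sum_{|\alpha|=N+1}\partial^\alpha\varphi_\alpha,\qquad\varphi_\alpha\in C_c^\infty(O_i).$$
Testing against monomials of increasing degree shows that every $a_\beta$ is zero. By a partition of unity, $\varphi_\alpha=\pi_{y_i}\psi_\alpha$ for some $\psi_\alpha\in C_c^\infty(O)$.

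For an affine map $w$ we have $\pi_y(\partial_w\psi)=\partial_{w(y)}\pi_y\psi$. Choose affine maps $w_1,\dots,w_{N+1}$ whose values at $y_i$ are the coordinate directions occurring in $\partial^\alpha$. Choose them so that, for each $j\ne i$, at least one vanishes at $y_j$.

Then $\partial_{w_1}\cdots\partial_{w_{N+1}}\psi_\alpha$ has marginal $\partial^\alpha\varphi_\alpha$ at $y_i$ and marginal zero at every other $y_j$. It also annihilates all polynomials of degree at most $N$. Adding these functions to $s_0$, over all $i$ and $\alpha$, gives $s$. ∎

## Appendix B. Proofs for Conditions on $\mathcal H$ and $\mu$

We use the following dimension count three times.

**Lemma B.1.** *Let finitely many elements of $\mathcal F\otimes\mathbb C$ depend polynomially on a point $\tau$ of a complex variety of dimension $t$. For generic $\mu$, there is no $\tau$ at which they span a space of dimension greater than $t$ and all have integral zero.*

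*Proof.* Consider the pairs consisting of a point $\tau$ where the span has dimension greater than $t$, and a complex functional annihilating that span. They form a constructible set of dimension at most $t+\dim\mathcal F-(t+1)$. Its projection to the functionals is therefore contained in a proper algebraic cone. ∎

For projective parameters, we apply the lemma in affine charts.

*Proof of Lemma 6.3.*

**Part (1).** By homogeneity, it suffices to show that $F(0,y)\ne0$ for $[y]\in\mathbb P^{d-1}$. If $Vy$ is constant, it is a nonzero constant, and its mean is nonzero. Otherwise some coordinate of $Vy$ takes infinitely many values, since $\Omega$ is connected. Its first $r$ powers are then linearly independent. As $r>d-1$, Lemma B.1 applies.

**Part (2).** A kernel vector of $DF(\theta)$ has the form $(0,w)$. It satisfies
$$\int\nabla f(X_\theta)\cdot Vw\,d\mu=0\qquad\text{for all polynomials }f\text{ with }\deg f\le r.\tag{B.1}$$
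The pair $([\theta],[w])$ ranges over $\mathbb P^d\times\mathbb P^{d-1}$, which has dimension $2d-1$.

Suppose that $X_\theta$ takes distinct values at points $x_1,\dots,x_{2d}$ of $\{Vw\ne0\}$. Choose a complex linear form $\ell$ that separates these values and is nonzero on each $V(x_b)w$. With $f=p\circ\ell$ and $\deg p\le2d$, the integrand in (B.1) takes arbitrary values at the $x_b$. So the integrands span at least $2d$ dimensions. By Lemma B.1 and continuity, a generic $\mu$ has the following property:

> (∗) If $\theta\ne0$, $w\ne0$ and $DF(\theta)(0,w)=0$, then $X_\theta$ is locally constant on $\{Vw\ne0\}$.

In particular, $DF$ is injective at $\theta^0=(1,0)$, where $X_{\theta^0}$ is the identity.

Suppose now that $DF$ fails to be injective along an irreducible hypersurface $\Sigma\subset\mathbb C^{d+1}$. For each ball $D\subset\Omega$ with rational center and radius, let
$$L_D=\{\theta:X_\theta\text{ is constant on }D\}.$$
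This is a linear subspace that does not contain $\theta^0$. An irreducible complex variety is not a countable union of proper subvarieties. So we can choose $0\ne\theta\in\Sigma$ outside every $L_D$ that does not contain $\Sigma$.

Take a kernel vector $(0,w)$ at $\theta$, and a component $W$ of $\{Vw\ne0\}$. By (∗), $\theta\in L_D$ for every rational ball $D\subset W$. Hence $L_D=\Sigma$ for all these balls. So $\Sigma$ is a hyperplane, and its elements give maps that are constant on $W$. Since $\mathbb C^{d+1}=\mathbb C\theta^0\oplus\Sigma$, every $X_{\theta'}$ has the form $cx+b$ on $W$.

This applies in particular to $Vw$, which is nonzero on $W$ and vanishes on $\partial W\cap\Omega$. So $\partial W\cap\Omega$ contains at most one point. Removing a point does not disconnect $\Omega$, because $n\ge2$. Hence $W$ is dense in $\Omega$, and every column of $V$ has the form $cx+b$.

Since $\mathcal H$ is not exceptional, the points $a$ for which $x-a$ lies in the span of the columns are contained in a proper affine subspace of $\mathbb R^n$. The mean of a generic template avoids this subspace. Then $\int V\,d\mu$ has rank $d$, so the first moments alone make $DF$ injective everywhere. This contradicts the existence of $\Sigma$.

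**Part (3).** We first show that $P^{-1}(P(0))=\{0\}$. Let $0\ne y\in\mathbb C^d$. Near a point where $Vy\ne0$, choose distinct points $x_0,\dots,x_d$ such that no $h_y(x_b)$ equals any $x_c$. For each $b$, some polynomial of degree at most $2d+1$ equals one at $x_b$ and vanishes at the other $x_c$ and at all the $h_y(x_c)$. So the functions $f\circ h_y-f$, with $\deg f\le r$, span at least $d+1$ dimensions. By Lemma B.1, $P(y)\ne P(0)$ for generic $\mu$.

By (∗), $DP(0)$ is injective, so $P$ is injective near $0$. By Part (1), $P$ is proper. Together with $P^{-1}(P(0))=\{0\}$, these facts give $P^{-1}(P(y))=\{y\}$ for all $y$ near $0$ in $\mathbb C^d$. The set of such $y$ is constructible, so it contains a nonempty Zariski open set. In characteristic zero, a generically injective morphism is birational onto its image. ∎
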